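# Residual Noise and the Cost of Differentially Private Multi-Party Data Release for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-party data release, parties holding different attributes of the same $n$ subjects each publish one $(\varepsilon,\delta)$-differentially private message. Existing guarantees for least squares give error of order $N^{-1/2}$ at best, where $N=n\varepsilon^2$, however well the linear model fits. We study how the optimal error depends on the residual scale $s\le1$. We assume normalized, well-conditioned sub-Gaussian data, a fixed number $d\ge2$ of features, $\varepsilon\le1$ and $0<\delta\le n^{-2}$.

Suppose one party holds the features and another holds the label. We prove that, up to logarithmic factors, the minimax error is
$$s^{2/(d+1)}N^{-1/2}\qquad\text{for all } s\ge N^{-(d+1)/(4(d-1))}.$$
On noiseless data it is $N^{-1}$ for $d=2$ and $N^{-3/4}$ for $d=3$. For $d\ge4$ it is $N^{-1/2-\Theta(1/d)}$, and the exact exponent remains open. The gain disappears if some group of parties without the label holds at least three features but not all of them. Error of order $N^{-1/2}$ is then unavoidable even on noiseless data.

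## 1 Introduction

Many useful datasets exist only in pieces. A laboratory may hold measurements on a group of patients while a clinic holds their outcomes, and neither may hand its records to the other. Differential privacy (DP) lets each institution publish something about its own piece, from which anyone can then train a model.

Wu et al. [2022] formalized this problem for linear regression. Their parties share a random matrix, use it to mix their rows, add Gaussian noise, and publish once. Later work found the optimal worst-case rates for related problems [Chakraborty et al., 2025; Auddy et al., 2026; Zare Moayedi et al., 2026]. In fixed dimension and with equal privacy budgets, these rates are $N^{-1/2}$, where $N=n\varepsilon^2$.

This rate omits the quantity that governs ordinary regression, the size $s$ of the residual. Without privacy, least squares has error of order $s/\sqrt n$, and a trusted curator can also make the error shrink with $s$ [Varshney et al., 2022]. Noisy linear mixing cannot. The synthetic experiments of Wu et al. have $s=0$, so $d$ records would determine the model exactly, yet their private estimators still have substantial error after millions of records. It is natural to ask whether the mechanism or the one-message model is responsible.

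We show that both are, and that the answer depends on who holds which columns. All results below are for fixed $d$, under the assumptions of Section 3.

Suppose first that one party holds the features and another holds the label. We give a new release, *Periodic Random Mixing with Instruments* (PRM-IV), and prove lower bounds for all releases. Omitting constants and logarithms, the bounds are as follows.

| Regime | PRM-IV | Lower bound |
|---|---|---|
| $d\ge2$, $s\ge N^{-(d+1)/(4(d-1))}$ | $s^{2/(d+1)}N^{-1/2}$ | $s^{2/(d+1)}N^{-1/2}$ |
| $d=2$, every $s$ | $s^{2/3}N^{-1/2}+N^{-1}$ | $s^{2/3}N^{-1/2}+N^{-1}$ |
| $d=3$, every $s$ | $s^{1/2}N^{-1/2}+N^{-3/4}$ | $s^{1/2}N^{-1/2}+N^{-3/4}$ |
| $d\ge4$, $s=0$ | $N^{-1/2-1/(2d-2)}$ | $N^{-1/2-1/(d+1)}$ |

The first row covers all $s\ge N^{-1/4}$ in every dimension. The bounds in the last row do not match, but they show that noiseless data allow an exponent of $1/2+\Theta(1/d)$. The upper bounds do not assume a well-specified linear model.

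Suppose instead that a group of parties without the label holds at least three features but not all of them. We prove that no release then beats $N^{-1/2}$, even when $s=0$. This includes the partition in the synthetic experiments of Wu et al.

## 2 Preliminary

Norms are Euclidean for vectors and Frobenius for matrices. Constants $c,C>0$ depend only on $d$. We put $\Lambda=\log(n/\delta)$, and $\tilde O$ hides a factor $C\Lambda^C$.

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for all events $S$ and all $D,D'$ differing in one row.

**Lemma 1 (Gaussian mechanism; Dwork and Roth, 2014).** Suppose changing one row moves $f(D)$ by at most $S_f$, and $\varepsilon<1$. Adding independent Gaussian noise of standard deviation $2S_f\sqrt{\log(1.25/\delta)}/\varepsilon$ to each coordinate of $f(D)$ is $(\varepsilon,\delta)$-DP. Under adaptive composition, the privacy parameters add.

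A *mixing matrix* with $k$ rows has independent entries uniform on $\{\pm1/\sqrt k\}$.

**Lemma 2 (Johnson–Lindenstrauss; Achlioptas, 2003; Vershynin, 2018).** Let $B$ be a mixing matrix with $k$ rows. For fixed vectors $u,v$ and $L\ge1$, with probability at least $1-4e^{-L}$,
$$|\langle Bu,Bv\rangle-\langle u,v\rangle|\le C\|u\|\|v\|\big(\sqrt{L/k}+L/k\big).$$

## 3 Notation and Problem Setup

**Notations.** The joint dataset is $[X,Y]$, with $X\in\mathbb R^{n\times d}$, $Y\in\mathbb R^n$ and $d\ge2$. Its columns are partitioned among the parties. In the *feature–label split*, one party holds $X$ and the other holds $Y$. Throughout, $\varepsilon\le1$, $\delta\le n^{-2}$, and $N=n\varepsilon^2$ exceeds a sufficiently large constant.

**Assumption 1.** The rows $(x_i,y_i)$ are i.i.d. from a distribution $\mathcal P$.

**Dataset release algorithm.** We follow the workflow of Wu et al. [2022]. The parties share a random variable that is independent of the data. Each publishes one message, computed from this variable, its own columns and its private randomness. No party sees another's message first. Messages may take values in any standard Borel space.

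**Privacy constraint.** For every value of the shared variable, each message is $(\varepsilon,\delta)$-DP in its sender's rows.

**Utility target.** A training algorithm sees the messages and the shared variable. It estimates $w^*=\mathbb E[xx^\top]^{-1}\mathbb E[xy]$.

**Assumption 2.** Every attribute $z$ satisfies $\mathbb Ee^{z^2/4}\le2$. Moreover $\mathbb E[xx^\top]\succeq I/2$ and $\mathbb Ey^2\ge1/2$.

**Assumption 3.** For a given $s\in[0,1]$, the residual $r=y-w^*\cdot x$ satisfies $\mathbb Ee^{r^2/(4s^2)}\le2$. For $s=0$ this means $r=0$.

The residual may depend on $x$. Assumption 2 replaces the boundedness assumption of Wu et al., and our lower bounds use Gaussian data.

The *minimax error* $\mathcal E(s)$ is the infimum of all $\eta$ for which some private release and training algorithm satisfy $\mathbb P[\|\hat w-w^*\|>\eta]\le1/4$ for every $\mathcal P$ obeying Assumptions 1–3.

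## 4 Methodology

We first describe PRM-IV and then give the lower bounds. Proofs are in the Appendix.

### 4.1 Periodic Random Mixing with Instruments (PRM-IV)

Suppose the label party publishes $BY$ plus Gaussian noise of scale $1/\varepsilon$, where $B$ is a mixing matrix. For isotropic features and $Y=Xw$, replacing $w$ by $w'$ changes the law of this message, given $X$, by an expected KL divergence of $N\|w-w'\|^2/2$. Such a release cannot beat $N^{-1/2}$ even if $X$ is public.

**Dataset release algorithm.** Our label party mixes sines and cosines of $Ty_i$ instead. These have bounded sensitivity, but they react $T$ times faster to a change in $w$.

The feature party does not know $w^*$, so it must prepare matching quantities for every cell of diameter about $1/T$ in parameter space. Normalizing the label confines $w^*$ to a thin shell, which leaves about $T^{d-1}$ cells.

A precise sketch for every cell would cost too much privacy. The feature party therefore publishes only a coarse sketch of the derivative in each cell, which serves as an instrument. It then publishes precise values along the $d$ directions of that instrument alone.

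Let $J=\lceil3\log n\rceil$, $R=C\sqrt\Lambda$ and $\varrho=1/(8JTR)$. Define
$$b_j=\frac{2(-1)^{j+1}(J!)^2}{j\,(J-j)!\,(J+j)!}\qquad(1\le j\le J),$$
and the following vectors in $\mathbb R^{2J}$:
$$F(u)=(\cos jTu,\ \sin jTu)_{j\le J},\qquad F^*(u)=(-b_j\sin jTu,\ b_j\cos jTu)_{j\le J}.$$
Applied to a vector in $\mathbb R^n$, $F$ acts entrywise and stacks the results.

For a cell center $z\in\mathbb R^d$, let $A_z\in\mathbb R^{2Jn\times d}$ have $i$-th block $F^*(z\cdot x_i)x_i^\top$. For a multi-index $\alpha$ with $|\alpha|\le J$, let $F_{z,\alpha}\in\mathbb R^{2Jn}$ be the coefficient of $\zeta^\alpha$ in the Taylor series of $F(X(z+\varrho\zeta))$.

Each party makes at most $L=O(\log n)$ calls to the Gaussian mechanism. We write $\mathrm{GM}$ for one call with parameters $(\varepsilon/L,\delta/L)$.

> **Algorithm 1: PRM-IV**
>
> **Dataset Release**
>
> 1. Clip every $x_i$ and $y_i$ to norm $R$.
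> 2. Share a mixing matrix $B_0$ with $\lceil N\rceil$ rows.
>    - The feature party publishes $X_0=\mathrm{GM}(B_0X)$ and $\tilde\Sigma=\mathrm{GM}(X^\top X/n)$. It projects the latter onto the symmetric matrices with spectrum in $[1/4,4d]$.
>    - The label party publishes $Y_0=\mathrm{GM}(B_0Y)$ and $\nu^2=\mathrm{GM}(\|Y\|^2/n)$. It projects the latter onto $[1/4,4]$.
> 3. For each $T=1,2,4,\dots$ with $T^{d-1}\le\sqrt N$, share a fresh $k\times2Jn$ mixing matrix $B$, where $k=\lceil N/T^{d-1}\rceil$. Let $\mathcal C$ be a maximal $(\varrho/2)$-separated subset of the shell $\{w:|w^\top\tilde\Sigma w-1|\le1/T\}$.
>    - (a) The label party publishes $\tilde Y=\mathrm{GM}(BF(Y/\nu))$.
>    - (b) The feature party publishes $(Z_z)_{z\in\mathcal C}=\mathrm{GM}\big((BA_z)_{z\in\mathcal C}\big)$.
>    - (c) It clips the entries of $B^\top Z_z$ at $\Gamma=\Lambda^C\sqrt{n/k}$ to obtain $W_z$. It publishes $(q_{z,\alpha})=\mathrm{GM}\big((W_z^\top F_{z,\alpha})_{z,\alpha}\big)$.
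>
> **Training Algorithm**
>
> 1. Compute the pilot estimate $w_0=\tilde\Sigma^{-1}X_0^\top Y_0/n$.
> 2. Let $T_0=\Lambda^{-C_0}\min\{s^{-2/(d+1)},N^{1/(2d-2)}\}$ for a large constant $C_0$. If $T_0<1$, return $w_0$. Otherwise take the largest dyadic $T\le T_0$ and the center $z\in\mathcal C$ nearest to $w_0/\nu$.
> 3. Over a grid of mesh $n^{-2}$ in the ball $\|w-z\|\le\varrho$, find the point $\bar w$ that minimizes the norm of
> $$E(w)=\frac1{nT}\Big(Z_z^\top\tilde Y-\sum_\alpha q_{z,\alpha}\big((w-z)/\varrho\big)^\alpha\Big).$$
> 4. Return $\hat w=\nu\bar w$.

**Training algorithm.** The coefficients $b_j$ make $\langle F^*(u),F(u')\rangle$ almost exactly $T(u'-u)$ when $u'$ is near $u$. Hence $E(w)$ approximates the normal equations $X^\top(Y/\nu-Xw)/n$. Near their solution, the approximation error has three parts:
$$\underbrace{\frac1{T\sqrt N}}_{\text{noise in 3(a)}}+\underbrace{\frac{sT^{(d-1)/2}}{\sqrt N}}_{\text{coarse instrument}}+\underbrace{\frac{T^{d-2}}N}_{\text{noise in 3(c)}}.$$
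Raising $T$ reduces the first part until one of the others overtakes it.

**Theorem 1.** In the feature–label split, PRM-IV satisfies the privacy constraint, and its release does not depend on $s$. Under Assumptions 1–3, with probability at least $1-1/n$,
$$\|\hat w-w^*\|=\tilde O\Big(N^{-1/2}\big(s^{2/(d+1)}+N^{-1/(2d-2)}\big)\Big).$$

### 4.2 Lower Bounds for Every Release

**Theorem 2.** In the feature–label split, for every $s\in[0,1]$,
$$\mathcal E(s)\ge cN^{-1/2}\big(s^{2/(d+1)}+N^{-e_d}\big),$$
where $e_2=1/2$ and $e_d=1/(d+1)$ for $d\ge3$.

Theorems 1 and 2 give the table in Section 1. The proof of Theorem 2 bounds how fast any test can react when $w^*$ is rotated. It treats low and high frequencies in each label separately.

1. *Low frequencies* are controlled by the label party's privacy. The rotation moves $Y$ in a direction independent of $Y$, so the label party cannot aim its message at that direction.
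2. *High frequencies* are controlled by the feature party's privacy. The small amount it leaks about a row must serve all possible directions of $w^*$, and only a fraction of about $T^{-(d-1)}$ is useful at frequency $T$.

For $s=0$, we first add a small amount of label noise and show that it is undetectable.

**Theorem 3.** Suppose some group of parties does not hold the label, and holds at least three features but not all of them. Then $\mathcal E(s)\ge cN^{-1/2}$ for every $s\in[0,1]$. This holds even if all columns outside the group are public.

Theorems 2 and 3 also hold for $\delta=0$.

**Comparison with sequential release.** Suppose the label party could read the other message first. The feature party would publish $Z=\mathrm{GM}(X)$, with rows clipped at $\tilde O(1/\varepsilon)$. The two parties would then publish $Z^\top X$ and $Z^\top Y$ with noise $\tilde O(1/\varepsilon^2)$. With high probability,
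$$Z^\top X/n=X^\top X/n+\tilde O(N^{-1/2}),\qquad Z^\top(Y-Xw^*)/n=\tilde O(s/\sqrt N).$$
Solving the resulting linear system gives error $\tilde O(s/\sqrt N+1/N)$ once $N\ge\Lambda^C$. By Theorem 2, publishing simultaneously therefore costs a polynomial factor in $1/s$, even in fixed dimension and with equal budgets.

## 5 Related Work

**Private release of vertically partitioned data.** Our model and the shared mixing matrix come from Wu et al. [2022]. Random mixing was used earlier by Lee et al. [2019]. Chakraborty et al. [2025] found the minimax rate for one correlation, and Zare Moayedi et al. [2026] found it for covariance matrices with one message per party.

The closest work on regression is Auddy et al. [2026]. For balanced dimensions, they obtain squared risks $d^2/N$ and $d/N$, up to logarithms, for their non-interactive and interactive protocol classes. They let $d$ grow and assume that the noise variance is bounded away from zero. We fix $d$ and study the dependence on the noise.

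**Estimation that benefits from a good fit.** Varshney et al. [2022] give noise-dependent bounds with a trusted curator. Hadar et al. [2019] study correlation estimation under communication constraints, including strong correlations. Periodic encodings are a known way to exploit side information [Boufounos, 2012; Mayekar et al., 2021], and instrumental variables are classical. PRM-IV combines these two ideas.

**Lower-bound techniques.** McGregor et al. [2010] used the fact that a row stays nearly uniform given a private transcript and the other rows. Lemma 5 is a version of this fact. Lemma 4 is a Gaussian form of the classical smoothing property of the Radon transform [Natterer, 1986].

## 6 Conclusion

When features and label are held separately, a single private release can benefit from a good fit. Above an explicit noise threshold, the optimal benefit is the factor $s^{2/(d+1)}$. Dividing the features as in Theorem 3 removes it.

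**Future work.** We did not determine the exact rate for $d\ge4$ and $s<N^{-(d+1)/(4(d-1))}$, nor for partitions outside our theorems. PRM-IV runs in polynomial time for fixed $d$, but its logarithmic factors have exponents that grow with $d$. We have not evaluated it experimentally.

## A Proofs of Useful Lemmas

**Lemma 3.** If $T|u'-u|\le1/4$, then $|\langle F^*(u),F(u')\rangle-T(u'-u)|\le n^{-6}$.

*Proof.* With $t=T(u'-u)$, the inner product is $\sum_jb_j\sin jt$. The numbers $jb_j=\prod_{m\ne j}m^2/(m^2-j^2)$ are the Lagrange weights for evaluation at $0$ from the nodes $1^2,\dots,J^2$. Hence $\sum_jb_jj^{2l+1}=\mathbf 1\{l=0\}$ for $0\le l<J$. Since $|b_j|\le2/j$, Taylor's theorem bounds the error by
$$\frac{2(J|t|)^{2J+1}}{(2J+1)!}\le2(e/8)^{2J+1}\le n^{-6}.\qquad\blacksquare$$

**Gaussian notation.** We use standard facts from O'Donnell [2014, Chapter 11]. Let $\gamma$ be standard Gaussian measure in any dimension, and let $G\sim\mathcal N(0,1)$. The orthonormal Hermite polynomials satisfy $H_l'=\sqrt l\,H_{l-1}$. The Ornstein–Uhlenbeck operator
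$$P_t\phi(u)=\mathbb E\,\phi\big(e^{-t}u+\sqrt{1-e^{-2t}}\,G\big)$$
satisfies $P_tH_l=e^{-tl}H_l$, and Gaussian integration by parts gives
$$(P_t\phi)'(u)=\frac{\mathbb E\big[\big(\phi(e^{-t}u+\sqrt{1-e^{-2t}}\,G)-\phi(u)\big)G\big]}{\sqrt{e^{2t}-1}}.\tag{1}$$

For $0<\tau\le1$ and $\beta\in\{1,\frac12\}$, let $U$ be the operator with
$$UH_l=\mu_lH_l,\qquad\mu_l=\exp(-\tau l^\beta).$$
If $\beta=1$, then $U=P_\tau$. If $\beta=\frac12$, then $U=\mathbb EP_{\tau^2/(2G^2)}$, because $\mathbb Ee^{-t^2/(2G^2)}=e^{-|t|}$. In both cases $U$ is a $\gamma$-reversible Markov kernel. By (1), $U\phi$ is continuously differentiable for bounded $\phi$, with
$$\|(U\phi)'\|_\infty\le C\|\phi\|_\infty/\tau.\tag{2}$$

**Lemma 4 (Averaging over directions).** Let $h\in L^2(\mathbb R^p,\gamma)$ with $2\le p\le d$, and let $w$ be uniform on the unit sphere. Put $c_l(w)=\int h(x)H_l(w\cdot x)\,d\gamma$. Then
$$\sum_{l\ge0}(l+1)^{(p-1)/2}\,\mathbb E_wc_l(w)^2\le C\|h\|_2^2.$$

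*Proof.* Consider the map $h\mapsto c_l$ into $L^2$ of the sphere. Its product with its adjoint has kernel $\int H_l(w\cdot x)H_l(w'\cdot x)\,d\gamma=\langle w,w'\rangle^l$. By the Schur test, the squared norm of the map is at most
$$\mathbb E|w_1|^l=\frac{\Gamma(p/2)\,\Gamma((l+1)/2)}{\sqrt\pi\,\Gamma((l+p)/2)}\le C(l+1)^{-(p-1)/2}.$$
The function $c_l$ depends only on the degree-$l$ Hermite component of $h$. Summing over these orthogonal components proves the claim. $\blacksquare$

In Lemmas 5–7, $X$ is an $n\times p$ standard Gaussian matrix and $a$ is an $(\varepsilon,\delta)$-DP message computed from it. We fix the shared variable and assume that messages take finitely many values. This loses nothing. The lemmas are used to bound total variation distances, and such bounds pass from finite quantizations to general messages by martingale convergence. They then average over the shared variable.

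**Lemma 5 (One row).** Let $\pi_i$ be the density, with respect to $\gamma$, of $x_i$ given $(a,X_{-i})$. Then $\pi_i=1+h_i+e_i$, where $h_i,e_i$ are determined by $(a,X_{-i})$ and
$$|h_i|\le C\varepsilon,\qquad1+h_i\ge c,\qquad\mathbb E|e_i(x)|\le2\delta\ \text{ for every }x.$$

*Proof.* Fix $X_{-i}$. Let $f_x$ be the law of $a$ when $x_i=x$, and let $\bar f=\int f_x\,d\gamma$. Then $\pi_i(x)=f_x(a)/\bar f(a)$. Let $1+h_i$ be $\pi_i$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. The laws $f_x$ and $\bar f$ satisfy the DP inequality in both directions, so
$$\sum_a\bar f(a)|e_i(x)|\le\sum_a\big[(f_x(a)-e^\varepsilon\bar f(a))_++(e^{-\varepsilon}\bar f(a)-f_x(a))_+\big]\le2\delta.\qquad\blacksquare$$

**Lemma 6 (Undetectable noise).** Suppose $\beta\le(p-1)/2$. For a unit vector $w$, put $\rho_w(a,y)=\mathbb P[a\mid Xw=y]$ and
$$\mathcal D_w=1-\sum_a\big\langle\sqrt{\rho_w(a,\cdot)},\,U^{\otimes n}\sqrt{\rho_w(a,\cdot)}\big\rangle_\gamma .$$
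For uniform $w$, we have $\mathbb E_w\mathcal D_w\le C(N\tau+n\delta)$.

Moreover, let $V$ be obtained by passing the entries of $Xw$ independently through $U$. Then $(a,Xw)$ and $(a,V)$ are within total variation distance $\sqrt{2\mathcal D_w}$.

*Proof.* Let $U_i$ act on coordinate $i$. These operators commute and lie between $0$ and $I$, so $I-U^{\otimes n}\preceq\sum_i(I-U_i)$. Define
$$\mathcal Q(\phi)=\langle\phi,(I-U)\phi\rangle=\tfrac12\mathbb E(\phi(u)-\phi(u'))^2,$$
where $u\sim\gamma$ and $u'\sim U(u,\cdot)$. The map $\phi\mapsto\mathcal Q(\sqrt\phi)$ is convex and positively homogeneous.

Write $R_w\phi(u)=\mathbb E_\gamma[\phi(x)\mid w\cdot x=u]$. As a function of $y_i$, $\rho_w(a,y)$ is the average of $\mathbb P[a\mid X_{-i}]\,R_w\pi_i(y_i)$ over $X_{-i}$, given $X_{-i}w=y_{-i}$. Jensen's inequality therefore gives
$$\mathcal D_w\le\sum_i\mathbb E\,\mathcal Q\big(\sqrt{R_w\pi_i}\big).$$

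We have $\big|\sqrt{R_w\pi_i}-\sqrt{1+R_wh_i}\big|^2\le R_w|e_i|$, and the square root is Lipschitz on $[c,\infty)$. Hence
$$\mathcal Q\big(\sqrt{R_w\pi_i}\big)\le C\mathcal Q(R_wh_i)+2\|e_i\|_{L^1(\gamma)}.$$
In the notation of Lemma 4 with $h=h_i$, we have $\mathcal Q(R_wh_i)\le\tau\sum_ll^\beta c_l(w)^2$. Since $h_i$ does not depend on $w$, the average over $w$ is at most $C\tau\varepsilon^2$. Summing over $i$ proves the first claim.

By reversibility, $(a,V)$ has density $U^{\otimes n}\rho_w$. Since $\sqrt{U^{\otimes n}\rho_w}\ge U^{\otimes n}\sqrt{\rho_w}$, the Hellinger affinity of the two laws is at least $1-\mathcal D_w$. This proves the second claim. $\blacksquare$

**Lemma 7 (Speed of a test).** Let $p=d$. Let $(w,v)$ be a uniformly random orthonormal pair, and put $w_\theta=w\cos\theta+v\sin\theta$. Pass the entries of $Xw_\theta$ independently through $U$ to obtain $V$, and let $b$ be an $(\varepsilon,\delta)$-DP message computed from $V$.

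For any test $\psi(a,b)\in[0,1]$, possibly depending on $(w,v)$, put $\Psi(\theta)=\mathbb E\psi(a,b)$. Then, for every $\kappa\in(0,1]$,
$$|\Psi'(\theta)|\le C\Big(\sqrt{N/\kappa}+\sqrt{NM/\tau}+n\delta/\tau\Big),$$
where
$$M=\sup_{l\ge1}\ l^{(3-d)/2-\beta}\min\{1,\kappa l\}^{2d}.$$

*Proof.* Condition on $(w,v)$. Put $v_\theta=dw_\theta/d\theta$, $y=Xw_\theta$ and $\xi=Xv_\theta$. The vectors $y$ and $\xi$ are independent standard Gaussians.

Let $g(b\mid y)$ be the law of $b$ given $y$. It is $(\varepsilon,\delta)$-DP in $y$, since $U$ acts on the rows separately. Put $\Phi(a,y)=\sum_b\psi(a,b)g(b\mid y)$. By (2), we may differentiate under the expectation:
$$\Psi'(\theta)=\sum_i\mathbb E[\xi_i\,\partial_i\Phi(a,y)].$$
Let $K=I-(I-P_\kappa)^d$, and let $K_i$ act on $y_i$. In the $i$-th term we split $\Phi=K_i\Phi+(I-K_i)\Phi$.

*Low frequencies.* For neighboring $y,y'$, clipping as in Lemma 5 gives
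$$g(b\mid y')-g(b\mid y)=\eta_b\,g(b\mid y)+e_b,\qquad|\eta_b|\le C\varepsilon,\qquad\sum_b|e_b|\le2\delta.$$
The operator $K$ is a linear combination of $P_\kappa,\dots,P_{d\kappa}$ with bounded coefficients. By (1),
$$\partial_iK_ig(b\mid y)=\eta_i(b,y)\,g(b\mid y)+\bar e_i(b,y),$$
where $|\eta_i|\le C\varepsilon/\sqrt\kappa$ and $\sum_b|\bar e_i|\le C\delta/\sqrt\kappa$.

The bound $|\psi|\le1$ removes all dependence on $a$. Since $\xi$ is independent of $y$,
$$\Big|\sum_i\mathbb E[\xi_i\partial_iK_i\Phi]\Big|\le\mathbb E\sum_bg(b\mid y)\Big|\sum_i\xi_i\eta_i(b,y)\Big|+\frac{Cn\delta}{\sqrt\kappa}\le C\sqr{N/\kappa}.$$

*A bound on total influence.* Let $\phi_i(u)$ be the expectation of $\psi(a,b)$ when $V_i$ is set to $u$ and the other entries of $V$ are generated from $y_{-i}$. The function $\phi_i$ is determined by $(a,y_{-i})$, and $\Phi(a,y)=U\phi_i(y_i)$.

Given $(a,y)$, the entries of $V$ are independent. Orthogonality of the first-order terms in the Hoeffding decomposition gives
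$$\sum_i\operatorname{Var}(\phi_i(V_i)\mid a,y)\le1.$$
Let $\hat\phi_{il}$ be the Hermite coefficients of $\phi_i$, and set
$$I_i=\sum_l(1-\mu_l^2)\hat\phi_{il}^2=\int\big[U(\phi_i^2)-(U\phi_i)^2\big]d\gamma.$$
The integrand is the conditional variance above, viewed as a function of $y_i$, and it lies in $[0,1]$. By Lemma 5, $\pi_i\ge c-|e_i|$. Hence
$$\sum_i\mathbb EI_i\le C(1+n\delta)\le C.\tag{3}$$

*High frequencies.* Put $\chi_i=((I-P_\kappa)^dU\phi_i)'$, so that $|\chi_i|\le C/\tau$ by (2). Conditioning on $(a,X_{-i})$ gives
$$\mathbb E[\xi_i\partial_i(I-K_i)\Phi]=\mathbb E\int(v_\theta\cdot x)\,\chi_i(w_\theta\cdot x)\,\big(1+h_i(x)+e_i(x)\big)\,d\gamma(x).$$
The constant $1$ contributes zero because $v_\theta\perp w_\theta$. The term $e_i$ contributes at most $C\delta/\tau$. The term $h_i$ contributes
$$\mathbb E\sum_{l\ge1}\sqrt l\,(1-e^{-\kappa l})^d\mu_l\,\hat\phi_{il}\,m_{il},\qquad m_{il}=\int(v_\theta\cdot x)h_i(x)H_{l-1}(w_\theta\cdot x)\,d\gamma.$$

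Now average over $(w,v)$. The direction $w_\theta$ is uniform and independent of $h_i$. Apply Lemma 4 to each of the $d$ coordinates of $x\,h_i(x)$, and use $\|v_\theta\|=1$. This gives
$$\mathbb E\sum_{l\ge1}l^{(d-1)/2}m_{il}^2\le C\varepsilon^2.$$
Also $\mu_l^2/(1-\mu_l^2)\le1/(\tau l^\beta)$. By Cauchy–Schwarz and (3), the total contribution of the $h_i$ is at most
$$\Big(\sum_i\mathbb EI_i\Big)^{1/2}\Big(\sum_i\mathbb E\sum_{l\ge1}\frac{l^{1-\beta}\min\{1,\kappa l\}^{2d}}{\tau}\,m_{il}^2\Big)^{1/2}\le C\sqrt{NM/\tau}.$$
Adding the low- and high-frequency bounds proves the lemma. $\blacksquare$

## B Proofs in Section 4

### Proof of Theorem 1

**1. Privacy and noise levels.** The $\varrho$-neighborhood of the shell has volume $O(1/T)$. Hence $|\mathcal C|\le C/(T\varrho^d)=\tilde O(T^{d-1})$.

Every column of a mixing matrix has norm one, and each record affects only $2J$ rows of $F(Y/\nu)$, $A_z$ and $F_{z,\alpha}$. The entries of $F_{z,\alpha}$ have magnitude at most one, because $JT\varrho R=1/8$. There are at most $(J+1)^d$ multi-indices.

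The quantities $\nu$, $\mathcal C$ and $W_z$ depend only on the shared matrices and the same party's earlier outputs. For every value of the shared matrices, the sensitivities in steps 3(a), 3(b) and 3(c) are therefore
$$\tilde O(1),\qquad\tilde O(T^{(d-1)/2}),\qquad\tilde O(\Gamma T^{(d-1)/2}).$$
The corresponding noise standard deviations are
$$\tilde O(1/\varepsilon),\qquad\tilde O(\sqrt{n/k}),\qquad\tilde O(T^{d-1}/\varepsilon^2).\tag{4}$$
In step 2, the sketches have sensitivity $\tilde O(1)$ and the second moments have sensitivity $\tilde O(1/n)$. Lemma 1 gives privacy.

The rest of the proof uses polynomially many tail bounds. We choose the constants so that all of them hold together with probability at least $1-1/n$.

**2. The pilot.** Put $\hat\Sigma=X^\top X/n$ and $\mathbf r=Y-Xw^*$. Assumption 2 gives $\|w^*\|\le3$, and the normal equations give $\mathbb E[xr]=0$. By sub-Gaussian tail bounds and Bernstein's inequality:

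- no record is clipped;
- the spectrum of $\hat\Sigma$ lies in $[1/4,4d]$, and $\|Y\|^2/n\in[1/4,4]$;
- $\|\mathbf r\|_\infty=\tilde O(s)$ and $\|X^\top\mathbf r\|/n=\tilde O(s/\sqrt n)$.

The errors of $\tilde\Sigma$ and $\nu^2$ are $\tilde O(1/(n\varepsilon))$. Lemma 2 and Gaussian tail bounds give
$$\frac{\|X_0^\top Y_0-X^\top Y\|}n=\tilde O\Big(\frac1{\sqrt N}+\frac{\sqrt n}{n\varepsilon}+\frac{\sqrt N}{n\varepsilon^2}\Big)=\tilde O(N^{-1/2}).$$
Thus $\|w_0-w^*\|=\tilde O(N^{-1/2})$. This proves the theorem when $T_0<1$.

**3. The selected cell.** Suppose $T_0\ge1$. Then
$$Ts\le\Lambda^{-C_0},\qquad T/\sqrt N\le\Lambda^{-C_0},\qquad k\ge\sqrt N\ge\Lambda^{C_0}.$$
We take $C_0$ large compared with the logarithmic exponents in steps 1–5, which do not depend on it.

Put $w'=w^*/\nu$. Since $\|Xw^*\|^2/n=\|Y\|^2/n+\tilde O(s)$,
$$|w'^\top\tilde\Sigma w'-1|=\tilde O(s+N^{-1/2})\le1/T.$$
So $w'$ lies in the shell. Also $\|w_0/\nu-w'\|\le\varrho/8$, and the selected center therefore satisfies $\|z-w'\|\le3\varrho/4$.

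For every grid point $w$ and every $i$, both $T|y_i/\nu-z\cdot x_i|$ and $T|(w-z)\cdot x_i|$ are at most $1/4$. Put $\Delta(w)=F(Y/\nu)-F(Xw)$. Lemma 3 and the Lipschitz bound for $F$ give
$$A_z^\top\Delta(w)=TX^\top(Y/\nu-Xw)+\tilde O(n^{-5}),\tag{5}$$
$$\|\Delta(w)\|=\tilde O\big(T\sqrt n\,(s+\|w-w'\|)\big).\tag{6}$$

**4. The instrument.** Condition on the data and the pilot outputs. Then $A_z$ and all the vectors $\Delta(w)$ are fixed, and $\|A_z\|=\tilde O(\sqrt n)$. By Lemma 2 and (4),
$$\|Z_z\|=\tilde O(\sqrt n),\qquad Z_z^\top B\Delta(w)=A_z^\top\Delta(w)+\tilde O\big(\sqrt{n/k}\,\|\Delta(w)\|\big).\tag{7}$$

We check that the clipping in step 3(c) is inactive. Fix a column $B_e$ of $B$ and a column of $Z_z$. The latter equals $tB_e+Z'$, where $t=\tilde O(1)$ is an entry of $A_z$. The vector $Z'$ is independent of $B_e$ and has norm $\tilde O(\sqrt n)$. Hoeffding's inequality gives
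$$|\langle B_e,\,tB_e+Z'\rangle|=\tilde O(\sqrt{n/k}).$$
For a large enough constant in $\Gamma$, we therefore have $W_z=B^\top Z_z$.

**5. The estimating equation.** The Taylor remainder in each entry of $F(Xw)$ is at most $8^{-J}\le n^{-6}$. By (4) and (7), the noise in $\tilde Y$ contributes $\tilde O(\sqrt n/\varepsilon)$ to $nTE(w)$. The noise in the $q_{z,\alpha}$ contributes $\tilde O(T^{d-1}/\varepsilon^2)$. Combining these bounds with (5)–(7), at every grid point,
$$\big\|E(w)-\hat\Sigma(w'-w)\big\|=\tilde O\Big(\frac{s+\|w-w'\|}{\sqrt k}+\frac1{T\sqrt N}+\frac{T^{d-2}}N\Big).$$
Here $X^\top\mathbf r/(n\nu)$ has been absorbed into $s/\sqrt k$.

**6. Conclusion.** Since $T\le T_0$, both $s/\sqrt k$ and $T^{d-2}/N$ are at most $1/(T\sqrt N)$. Since $k\ge\Lambda^{C_0}$, the coefficient of $\|w-w'\|$ is at most $1/8$. So for some $\eta=\tilde O(1/(T\sqrt N))$,
$$\tfrac18\|w-w'\|-\eta\le\|E(w)\|\le C\|w-w'\|+\eta.$$
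Some grid point is within $Cn^{-2}$ of $w'$. The minimizer therefore satisfies $\|\bar w-w'\|\le C(\eta+n^{-2})$. Substituting $T>T_0/2$ and multiplying by $\nu\le2$ completes the proof. $\blacksquare$

### Proof of Theorem 2

We use the construction of Lemma 7, with $\theta=\pm\theta_0$ and the test $\psi=\mathbf 1\{\hat w\cdot v>0\}$. In each case below, $w^*=\lambda w_\theta$ for some $\lambda\in[1/2,1]$.

Suppose the estimator has error less than $\frac12\sin\theta_0$ with probability at least $3/4$. Then the acceptance probabilities of $\psi$ at $\theta_0$ and $-\theta_0$ differ by at least $1/2$.

**1. Noisy data.** Let $s\ge N^{-3/4}$. Take $\beta=1$ and $\tau=s^2/2$, and use $V$ as the label vector. The label is standard Gaussian, $\lambda=e^{-\tau}$, and the residual is Gaussian with variance $1-e^{-2\tau}\le s^2$. So Assumptions 1–3 hold.

In Lemma 7 we have $M\le\kappa^{(d-1)/2}$ and $n\delta/\tau\le2\sqrt N$. Choosing $\kappa=\tau^{2/(d+1)}$ gives
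$$|\Psi'|\le C\sqrt N\,\tau^{-1/(d+1)}.\tag{8}$$
Hence $\theta_0\ge cs^{2/(d+1)}N^{-1/2}$.

**2. Noiseless data.** Use the labels $Y=Xw_\theta$, which are admissible for every $s$. Take $\beta=1$ if $d\ge3$ and $\beta=\frac12$ if $d=2$. Take $\tau=c_1/N$ for a small constant $c_1$.

By Lemma 6, giving the label party $V$ in place of $Y$ changes each acceptance probability by at most $1/10$. Therefore $\Psi(\theta_0)-\Psi(-\theta_0)\ge3/10$. We also have $n\delta/\tau\le1/c_1$.

- For $d\ge3$, inequality (8) holds again and gives $\theta_0\ge cN^{-1/2-1/(d+1)}$.
- For $d=2$, take $\kappa=1$. Then $M=1$, so $|\Psi'|\le CN$ and $\theta_0\ge c/N$.

If $s<N^{-3/4}$, then $s^{2/(d+1)}\le N^{-e_d}$, and the noiseless bound alone suffices. Otherwise we take the larger of the two bounds. $\blacksquare$

### Proof of Theorem 3

Let the group hold the features $x\in\mathbb R^p$, where $p\ge3$. Its combined message $a$ is $(d\varepsilon,d\delta)$-DP. Lemmas 5 and 6 apply to it, with changes only in constants that depend on $d$.

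Let $x'$ be a feature outside the group. Take $y$, $x'$ and all other outside features to be independent standard Gaussians. For a uniform unit vector $w\in\mathbb R^p$ and $0\le\theta\le1/2$, set
$$x=(y\cos\theta+x'\sin\theta)\,w+(I-ww^\top)\omega,$$
where $\omega\sim\mathcal N(0,I_p)$ is independent of the rest. Every attribute is standard Gaussian, and the feature covariance is at least $(1-\sin\theta)I$. Moreover,
$$y=\frac{w\cdot x}{\cos\theta}-x'\tan\theta.$$
So Assumptions 1–3 hold with $s=0$, and the coefficient of $x'$ is $-\tan\theta$.

Reveal $w$ and all outside columns, including the column $X'$ of $x'$. Their law does not depend on $\theta$. Given them, $a$ has law $\rho_w(\cdot,\,Y\cos\theta+X'\sin\theta)$.

The Hellinger affinity between the experiments with parameters $0$ and $\theta$ is therefore exactly $1-\mathbb E_w\mathcal D_w$, where $U=P_\tau$ and $e^{-\tau}=\cos\theta$. Since $\tau\le\theta^2$ and $p\ge3$, Lemma 6 bounds their total variation distance by $C\sqrt{N\theta^2+n\delta}$.

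For $\theta=c/\sqrt N$ this distance is below $1/2$. No estimator can then have error less than $\frac12\tan\theta$ with probability at least $3/4$ in both experiments. $\blacksquare$
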